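# The Price of Accountability: Certifying a Policy Is Harder than Learning It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy certificate bounds, before an episode starts, how far the policy about to be played is from optimal. Dann, Li, Wei and Brunskill introduced certificates so that people can supervise a reinforcement learning agent, and obtained them at no cost in the leading term of the sample complexity. We show that certificates can cost polynomially more than learning. In tabular MDPs where an expert may override the agent with optimal actions, the minimax number of certificates larger than $\epsilon$ is $\tilde\Theta(SAH^2/\epsilon^2+S^2AH/\epsilon)$ once the horizon is at least polylogarithmic. Learning in the same setting takes a number of mistakes linear in $S$. The separation persists in MDPs with linear side information, without an expert and with logarithmic dimension and horizon. There $\Omega(S^{4/3}H/\epsilon)$ large certificates are unavoidable. A second algorithm attains the exponent $4/3$ on a class containing our hard instances.

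## 1 Introduction

Regret and PAC bounds say that a learner plays few bad policies, but not which ones. Dann et al. (2019) therefore asked the learner to announce a valid bound on its suboptimality before each episode, so that a person can step in. Their IPOC framework measures how quickly these certificates shrink. A mistake IPOC bound implies a Uniform-PAC bound of the same size. For tabular MDPs their algorithm ORLC achieves $\tilde O(SAH^2/\epsilon^2+S^2AH^3/\epsilon)$, whose leading term is optimal even without certificates.

This suggests that accountability is free. The term quadratic in $S$ dominates in large problems at moderate accuracy, but it looks like an artifact of the analysis. The corresponding term has since been removed from regret bounds for time-inhomogeneous MDPs (Zhang et al., 2024).

We show that accountability has a price in both situations that motivated certificates: human intervention and side information. A learner only has to avoid unfamiliar states most of the time. A certifier has to rule out that *this* episode leads to them. When side information depends on the past, an episode that is likely to reach an unfamiliar state can look exactly like one that is not. Such an episode never needs to occur, since its possibility already forces large certificates.

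Our contributions are:

1. For tabular MDPs with expert interventions, we give upper and lower IPOC bounds that match up to logarithms in $S$, $A$, $H$ and $\epsilon$. The $S^2$ term is necessary, although Uniform-PAC learning does not need it. To our knowledge this is the first separation of the two frameworks in the number of states.
2. The upper bound comes from a simple optimistic algorithm. It also applies without interventions, where it improves the second term of ORLC by a factor $H^2$.
3. In the linear side information model of Dann et al., we prove a lower bound of order $S^{4/3}$. For two-stage problems, which include the hard instances, we give an algorithm whose mistakes scale as $S$ and whose large certificates scale as $S^{4/3}$.

## 2 Setting and Notation

**Tabular MDPs.** There are $S$ states, $A\ge2$ actions, a horizon $H$ and a fixed initial state $s_1$. Transitions $P(s,a)$ and reward distributions do not depend on the step. Rewards lie in $[0,1]$ and have means $r(s,a)$. Optimal value functions are $V^\star_h$ and $Q^\star_h$.

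Before episode $k$ the agent receives side information $x_k$. It is chosen by an adversary who knows the MDP and sees all earlier episodes. We consider three settings.

**Interventions.** Here $x_k$ prescribes actions at an arbitrary set of pairs $(s,h)$, and the agent's policy must take them. Every prescribed action is optimal: $Q^\star_h(s,a)=V^\star_h(s)$. The expert thus never errs, but may break ties and hand back control as it likes. Empty interventions give the usual tabular problem.

**Linear side information.** As in Dann et al. (2019), $x_k\in\mathbb R^d$ and $P_k(s'|s,a)=x_k^\top\theta_{s',s,a}$, with unknown parameters of norm at most $\sqrt d$. Mean rewards are linear in the context as well.

**Two-stage problems.** There are unknown distributions $P_1,\dots,P_S$ on $[S]$ and a known set $\Xi$ of at most $S$ maps $[S]\to[S]$. The context is a pair $(j,\xi)\in[S]\times\Xi$. The agent observes $y\sim P_j$ and picks one of $A$ actions in state $z=\xi(y)$. It receives a payoff in $[0,H]$ whose unknown law depends only on $z$ and the action.

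**Certificates.** After seeing $x_k$, the agent outputs a policy $\pi_k$, an interval $\mathcal I_k$ and a number $\epsilon_k\ge|\mathcal I_k|$. Let $\rho_k$ be the expected return of $\pi_k$ and $\Delta_k$ its optimality gap. The certificates are *valid* if $\rho_k\in\mathcal I_k$ and $\Delta_k\le\epsilon_k$ for all $k$.

A *mistake IPOC bound* $F$ means that, with probability $1-\delta$, the certificates are valid and $\#\{k:\epsilon_k>\epsilon\}\le F(\epsilon)$ for all $\epsilon$. A *Uniform-PAC bound* (Dann et al., 2017) asks only for $\#\{k:\Delta_k>\epsilon\}\le F(\epsilon)$.

**Additional notation.** For a distribution $q$, we write $qv$ and $\sigma_q(v)$ for the mean and standard deviation of $v$. The symbols $c,C$ denote positive absolute constants. The notation $\tilde O$ hides factors polylogarithmic in $S,A,H,1/\epsilon,1/\delta$.

## 3 Lower Bounds for Policy Certificates

Call an algorithm *sound* for a setting if $\mathbb P(\exists k:\Delta_k>\epsilon_k)\le1/10$ for every instance and adversary. Our lower bounds assume only soundness. The algorithm may know $\epsilon$, omit $\mathcal I_k$, and play randomized, history-dependent policies.

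**Theorem 1 (Interventions).** *Let $S\ge C$, $A\ge2$, $H\ge C\ln^2(SA)$ and $\epsilon\le H/32$. For every sound algorithm there are an MDP and a fixed sequence of interventions on which, with probability at least $2/5$,*
$$\#\{k:\epsilon_k>\epsilon\}\ \ge\ c\left(\frac{SAH^2}{\epsilon^2}+\frac{S^2AH}{\epsilon}\right).$$

For the second term, the expert steers the agent through a series of transitions with large hidden supports. After each one, it lets the episode continue only from a random set of successors. The agent acts on its own at the end, which is almost never reached. But the expert could instead choose the unobserved part of each support, and to the agent that set is equally random. The agent cannot exclude this until it has $\Omega(S)$ samples per state-action pair.

These interventions take many bits to describe. Short contexts also suffice for a separation.

**Theorem 2 (Linear side information).** *Let $S\ge C$, $A=2$, $H\ge C\ln S$ and $\epsilon\le H/640$. For every sound algorithm there are an MDP with linear side information of dimension $d\le2\log_2S$ and a fixed sequence of contexts in $\{0,1\}^d$ on which, with probability at least $2/5$,*
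$$\#\{k:\epsilon_k>\epsilon\}\ \ge\ c\,S^{4/3}H/\epsilon .$$
*The same bound holds for two-stage problems.*

Here no single context can encode a hidden support. The adversary encodes it gradually, through the states that earlier episodes leave unvisited.

In both theorems the large certificates occur on a sequence fixed in advance. Adaptivity enters only through the requirement of soundness.

### 3.1 Relation to Learning Without Certificates

Interventions do not make learning superlinear in $S$.

**Proposition 3.** *In tabular MDPs with interventions, a variant of optimistic Q-learning has the Uniform-PAC bound $\tilde O(SAH^7/\epsilon^2)$.*

We have not optimized the power of $H$. For $H=\Theta(\ln^2(SA))$ and $\epsilon=H/32$, a learner makes $\tilde O(SA)$ mistakes, while every sound algorithm can be forced to output $\Omega(S^2A)$ large certificates. So no general method converts Uniform-PAC guarantees into IPOC guarantees with overhead $\mathrm{poly}(H,\ln S)$.

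## 4 Algorithms with Optimal Certificates

### 4.1 Tabular MDPs with Interventions

Let $L(n)=\ln(16SA(S+H)n^2/\delta)$ and $\phi(n)=L(n)/n$. The function $\phi$ is decreasing for $n\ge1$.

**Algorithm 1.** In each episode $k$:

1. Compute counts $n(s,a)$ and the empirical model $(\hat r,\hat P)$ from all earlier episodes. Set $\overline V_{H+1}=\underline V_{H+1}=0$.
2. For $h=H,\dots,1$:
   - For each $(s,a)$, with $\phi=\phi(n(s,a))$, set
   $$\psi(v)=\big(2\sigma_{\hat P(s,a)}(v)+1\big)\sqrt\phi+19SH\phi,$$
   $$\overline Q_h(s,a)=\min\{H,\ \hat r(s,a)+\hat P(s,a)\overline V_{h+1}+\psi(\overline V_{h+1})\},$$
   $$\underline Q_h(s,a)=\max\{0,\ \hat r(s,a)+\hat P(s,a)\underline V_{h+1}-\psi(\underline V_{h+1})\}.$$
   Use the values $H$ and $0$ if $n(s,a)=0$.
   - Let $\pi_k(s,h)$ be the prescribed action if there is one, and a maximizer of $\overline Q_h(s,\cdot)$ otherwise. Let $\overline V_h(s)$ and $\underline V_h(s)$ be the two $Q$-values of this action.
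3. Output $\pi_k$, $\ \epsilon_k=\min\{H,3(\overline V_1-\underline V_1)(s_1)\}$ and $\mathcal I_k=[\overline V_1(s_1)-\epsilon_k,\ \overline V_1(s_1)]$. Play $\pi_k$.

**Theorem 4 (Mistake IPOC bound of Algorithm 1).** *In every tabular MDP with interventions, Algorithm 1 has the mistake IPOC bound*
$$\tilde O\left(\frac{SAH^2}{\epsilon^2}+\frac{S^2AH}{\epsilon}\right).$$

| Result | Interventions | Counts | Bound, up to logarithms |
|---|---|---|---|
| ORLC (Dann et al., 2019) | no | large certificates | $SAH^2/\epsilon^2+S^2AH^3/\epsilon$ |
| Algorithm 1 | yes | large certificates | $SAH^2/\epsilon^2+S^2AH/\epsilon$ |
| Lower bound (Theorem 1) | yes | large certificates | $SAH^2/\epsilon^2+S^2AH/\epsilon$ |
| Q-learning (Proposition 3) | yes | mistakes | $SAH^7/\epsilon^2$ |

The main difference from ORLC is that we do not require $\underline V$ to be a lower bound on the policy's value. It is a lower bound on $V^\star-f(V^\star-V^{\pi_k})$, where $f(u)=(u+u^2/H)/3$. The curvature of $f$ absorbs the estimation error caused by the data-dependent policy. The certificate therefore pays a factor $3$ once, in place of a correction at every step.

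### 4.2 Two-Stage Problems with Side Information

The exponent $4/3$ is exact for two-stage problems.

**Theorem 5.** *For every threshold $\epsilon\in(0,H)$ there is a polynomial-time algorithm for two-stage problems such that, with probability $1-\delta$, all certificates are valid and*
$$\#\{k:\Delta_k>\epsilon\}=\tilde O\big(SA(H/\epsilon)^3\big),\qquad \#\{k:\epsilon_k>\epsilon\}=\tilde O\big(S^{4/3}A(H/\epsilon)^4\big).$$

The algorithm (Algorithm 2, Appendix C) must bound the probability of reaching a state where it cannot yet act well. That set of states depends on the data. The algorithm splits it using a multiplicative-weights prediction of $P_j$:

- At most $S^{1/3}$ of these states have large predicted probability. Old samples can check them through a union bound.
- The others lie in a set that changes rarely. A few recent samples can check that set.

The prediction need not be accurate for the certificates to be valid. It only controls how often fresh samples are needed.

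## 5 Related Work

The term $SAH^2/\epsilon^2$ in Theorem 1 is classical (Dann and Brunskill, 2015). We reprove it for our parameter range with a tree construction like that of Domingues et al. (2021). Jin et al. (2020) prove an $S^2$ lower bound for reward-free exploration, where the learner must succeed for every reward function. Our reward function is fixed and known.

Zhang et al. (2021) obtain regret $\tilde O(\sqrt{SAH^2T}+S^2AH)$ over $T$ episodes, and Theorem 4 is the certificate counterpart of that bound. Its proof borrows their monotonicity idea and the $1/n$ error recursions of Ménard et al. (2021). Lee and Oh (2025) use a related quadratic correction on the optimistic side.

Chen and Zhang (2026) prove regret bounds without an $S^2$ term when adversarial contexts from a small class restrict the action sets. Zhou et al. (2026) ask whether horizon-free regret needs a term $\Omega(S^{1+\alpha}A)$. We obtain such terms for certificates, not for regret.

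KWIK learning is known to be harder than mistake-bound learning for certain hypothesis classes (Li et al., 2008). Our separations concern finite MDPs and arise from data reuse, as in adaptive data analysis (Hardt and Ullman, 2014). The predictor in Algorithm 2 is inspired by Hardt and Rothblum (2010). Humans who restrict an agent's actions are studied by Abel et al. (2017).

## 6 Conclusion and Future Work

An agent can play well long before it can vouch for its policy. Under expert interventions we determined the cost of certificates up to logarithms, and it can exceed the cost of learning by a factor of order $S$.

Our lower bounds require soundness against adaptive side information. They say nothing about tabular MDPs without it. For the full linear model we prove only the lower bound, and it remains open whether several unknown transitions per episode push the exponent above $4/3$.

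## References

- Abel, Salvatier, Stuhlmüller, Evans. Agent-agnostic human-in-the-loop reinforcement learning. arXiv:1701.04079, 2017.
- Chen, Zhang. Tighter regret bounds for contextual action-set reinforcement learning. arXiv:2605.15692, 2026.
- Dann, Brunskill. Sample complexity of episodic fixed-horizon reinforcement learning. NeurIPS 2015.
- Dann, Lattimore, Brunskill. Unifying PAC and regret. NeurIPS 2017.
- Dann, Li, Wei, Brunskill. Policy certificates: Towards accountable reinforcement learning. ICML 2019.
- Domingues, Ménard, Kaufmann, Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT 2021.
- Hardt, Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- Hardt, Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.
- Jin, Allen-Zhu, Bubeck, Jordan. Is Q-learning provably efficient? NeurIPS 2018.
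- Jin, Krishnamurthy, Simchowitz, Yu. Reward-free exploration for reinforcement learning. ICML 2020.
- Lee, Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR 2025.
- Li, Littman, Walsh. Knows what it knows. ICML 2008.
- Maurer, Pontil. Empirical Bernstein bounds and sample variance penalization. COLT 2009.
- Ménard, Domingues, Jonsson, Kaufmann, Leurent, Valko. Fast active learning for pure exploration in reinforcement learning. ICML 2021.
- Simchowitz, Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. NeurIPS 2019.
- Zhang, Chen, Lee, Du. Settling the sample complexity of online reinforcement learning. COLT 2024.
- Zhang, Ji, Du. Is reinforcement learning more difficult than bandits? COLT 2021.
- Zhou, Zhang, Fazel, Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

# Appendices

## A Proofs of the Lower Bounds

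Every construction has absorbing states $s_+$ and $s_-$. The reward is $0$ at $s_-$ and $1$ elsewhere. Unused states are unreachable. The assumptions on $H$ ensure that every episode considered is absorbed within $H/2$ steps, so ending in $s_-$ costs at least $H/2$.

A *trap* is a state with a hidden bit. If the bit is $0$, the first action leads to $s_+$ and all others to $s_-$. If it is $1$, the roles are reversed.

Let $N_0$ be the power of two in $(S/8,S/4]$. The *selection tree* is a complete binary tree with $N_0$ leaves. Put $p=16\epsilon/H$. We count the algorithm's random seed as part of the history.

**Lemma 6.** *Suppose an MDP and a sequence of side information are drawn in advance, and the resulting law $\mathsf P$ satisfies $\mathsf P(\epsilon_k\le\epsilon)\le3/10$ for all $k\le T$. Then for some realization, with probability at least $2/5$, at least $T/2$ certificates exceed $\epsilon$.*

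*Proof.* For some realization, the expected number of $k\le T$ with $\epsilon_k\le\epsilon$ is at most $3T/10$. Apply Markov's inequality. ∎

### A.1 Proof of Theorem 1

We prove each term separately and use the larger one. In the selection tree, the first action moves left and the others move right.

**The MDP for the second term.** From $s_1$, every action leads to the root of the tree with probability $p$ and to $s_+$ otherwise. One leaf is a trap. The $N=(N_0-1)A$ state-action pairs at the other leaves are *hubs*.

Let $m=\lfloor S/32\rfloor\le N$ and add states $(i,v)\in[m]\times[8]$. In these states the first action leads to the root and the others lead to $s_+$. Hub $j$ has a hidden vector $\omega_j\in[8]^m$ and moves to $(i,\omega_j(i))$, with $i$ uniform. This uses at most $S$ states.

From any state other than $s_-$, one can avoid $s_-$ forever. Hence every action outside the trap is optimal.

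**The interventions.** Let $D=\lfloor\log_2N\rfloor$. Fix disjoint sets of hubs $J_1,\dots,J_D$ with $|J_\ell|=\lfloor N/2^\ell\rfloor\ge N/2^{\ell+1}$. An intervention is specified by hubs $j_\ell\in J_\ell$ and vectors $b_\ell\in[8]^m$, for $\ell\le D$:

- On pass $\ell\le D$ through the tree, steer to hub $j_\ell$.
- In the resulting state $(i,v)$, return to the root if $v=b_\ell(i)$, and go to $s_+$ otherwise.
- On pass $D+1$, steer to the trap and prescribe nothing there.

Each pass occupies fixed time steps, so this is a legal intervention.

Under $\mathsf P$, the vectors $\omega_j$, the trap bit, and all $j_\ell,b_\ell$ in all episodes are independent and uniform. Let $T=\lfloor Nm/(200p)\rfloor=\Theta(S^2AH/\epsilon)$ and fix $k\le T$.

Call $\omega_j(i)$ *observed* if hub $j$ moved to $(i,\omega_j(i))$ before episode $k$. Let $\nu_\ell$ be the observed fraction of the vector $\omega_{j_\ell}$ used in episode $k$. Under $\mathsf P$, an episode makes pass $\ell$ with probability $p8^{1-\ell}$. Therefore
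$$\mathsf P(\text{trap visited before }k)\le Tp8^{-D}\le\frac1{25},\qquad \mathsf E\sum_\ell\nu_\ell\le\sum_{\ell}\frac{Tp8^{1-\ell}}{m|J_\ell|}\le\frac2{75}.$$
Let $E$ be the event that $\epsilon_k\le\epsilon$, the trap was not visited before episode $k$, and $\sum_\ell\nu_\ell\le1/2$. By Markov's inequality,
$$\mathsf P(\epsilon_k\le\epsilon)\le\mathsf P(E)+1/10.\tag{1}$$

**An indistinguishable expert.** Define $\mathsf P_k$ like $\mathsf P$, except that in episode $k$ the expert sets $b_\ell(i)=\omega_{j_\ell}(i)$ at every unobserved entry.

Given the history, the unobserved entries are independent and uniform. The hubs $j_\ell$ are distinct. So the pair (history, $x_k$) has the same law under $\mathsf P_k$ as under $\mathsf P$, and $\mathsf P_k(E)=\mathsf P(E)$.

Under $\mathsf P_k$ and on $E$, episode $k$ reaches the trap with probability at least $p\prod_\ell(1-\nu_\ell)\ge p/2$. The trap bit is still uniform given $\omega$, the history and $x_k$. For at least one of its two values, $\pi_k$ ends in $s_-$ with probability at least $p/4$. Then $\Delta_k\ge pH/8=2\epsilon>\epsilon_k$.

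Soundness gives $\mathsf P_k(E)/2\le1/10$. Now (1) and Lemma 6 prove the second term.

**The first term.** Use no interventions. Let $s_1$ lead to the root, and let all $N'=N_0A$ pairs at the leaves be hubs. In instance $0$, each hub leads to $s_+$ or $s_-$ with probability $1/2$. In instance $j$, hub $j$ instead leads to $s_+$ with probability $1/2+\gamma$, where $\gamma=8\epsilon/H\le1/4$.

Let $k\le T=\lfloor N'/(150\gamma^2)\rfloor$. Let $E_j$ be the event that $\epsilon_k\le\epsilon$ and $\pi_k$ uses hub $j$ with probability at most $1/2$. In instance $j$ this event implies $\Delta_k\ge\gamma H/4>\epsilon_k$, so it has probability at most $1/10$.

The KL divergence from the history law of instance $0$ to that of instance $j$ is at most $3\gamma^2$ times the expected number of uses of hub $j$ in instance $0$. By Pinsker's and Jensen's inequalities, the total variation distance averaged over $j$ is at most $\sqrt{3\gamma^2T/(2N')}\le1/10$.

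At most one hub is used with probability above $1/2$. Hence in instance $0$ the probability of $\epsilon_k\le\epsilon$ is at most $2/10+1/N'\le3/10$. Apply Lemma 6. ∎

### A.2 Proof of Theorem 2

**The MDP.** Let $R$ be the largest power of two with $1280R^3\le S/4$. Put $m=4R$ and $M=160R$. A context encodes a bit $e$, a leaf $j\in[N_0]$ and a round $\ell\in[R]$ as
$$x=(1,\ e,\ \text{bits of }j,\ \text{bits of }\ell).$$
Actions matter only at traps. The transitions are:

- From $s_1$, move to the root of the selection tree with probability $pe$, and to $s_+$ otherwise.
- The bits of $j$ route the episode to leaf $j$, which we call hub $j$.
- Hub $j$ has a hidden vector $\omega_j\in[M]^m$ and moves to $(i,\omega_j(i))$, with $i$ uniform in $[m]$.
- Each $(i,v)\in[m]\times[M]$ is the root of its own binary tree with $R$ leaves. The bits of $\ell$ route the episode to the leaf $(\ell,i,v)$, a trap with its own bit.

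This uses at most $3+2N_0+2RmM\le S$ states. Each transition probability is affine in at most one context bit, so the parameter norms are at most $\sqrt2$.

The MDP is also a two-stage problem. The outcome $y$ is $(i,v)$ or $s_+$, there is one map per round, and the payoff is the total reward. One extra distribution represents $e=0$. We use soundness only on this family, so both claims follow together.

**The contexts.** Under $\mathsf P$, all vectors $\omega_j$ and trap bits are independent and uniform. Independently for each $i$, draw $b_1(i),\dots,b_R(i)$ uniformly without replacement from $[M]$.

There are $R$ rounds. In round $\ell$, each hub $j$ gets $\tau=\lceil1/(40p)\rceil$ consecutive episodes with context $(e,j,\ell)$, where
$$e=1\iff\omega_j(i)\ne b_\ell(i)\text{ for all }i.$$
The traps $(\ell,i,b_\ell(i))$ are thus never visited. There are $T=N_0R\tau=\Omega(S^{4/3}H/\epsilon)$ episodes in total.

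Fix an episode $k$ of hub $j$ in round $\ell$. Call $i$ *exposed* if hub $j$ moved to $(i,\omega_j(i))$ before round $\ell$, or if $\omega_j(i)\in\{b_1(i),\dots,b_{\ell-1}(i)\}$. Let $E$ be the event that $\epsilon_k\le\epsilon$ and:

1. hub $j$ has $e=1$ in round $\ell$;
2. none of its earlier episodes in round $\ell$ entered the selection tree;
3. at most $m/2$ indices are exposed.

Under $\mathsf P$, condition 1 fails with probability at most $m/M=1/40$. Condition 2 fails with probability at most $(\tau-1)p\le1/40$. Since $p\le1/40$, we have $\tau p\le1/20$. The expected exposed fraction is therefore at most $R\tau p/m+R/M<1/40$, and condition 3 fails with probability at most $1/20$. So (1) holds again.

**An indistinguishable adversary.** Define $\mathsf P_k$ by two changes in round $\ell$. The adversary sets $b_\ell(i)=\omega_j(i)$ for every unexposed $i$, and it gives hub $j$ the bit $e=1$. Other hubs follow the same rule as before.

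Let $\mathcal G$ be generated by:

- the history before round $\ell$ and the vectors $b_1,\dots,b_{\ell-1}$;
- all $\omega_{j'}$ with $j'\ne j$;
- the exposed indices and the values of $\omega_j$ at them.

The earlier contexts and trajectories depend on $\omega_j$ only through its exposed entries. So given $\mathcal G$, the unexposed entries $\omega_j(i)$ are independent and uniform on $[M]\setminus\{b_1(i),\dots,b_{\ell-1}(i)\}$. This is exactly the conditional law of $b_\ell(i)$ under $\mathsf P$. Hence $(\mathcal G,b_\ell)$ has the same law under $\mathsf P$ and $\mathsf P_k$.

Given $(\mathcal G,b_\ell)$ and condition 1, round $\ell$ evolves identically under both laws until hub $j$ is reached. Therefore
$$\mathsf P(E\mid\mathcal G,b_\ell)=\mathsf P(\text{condition 1}\mid\mathcal G,b_\ell)\,\mathsf P_k(E\mid\mathcal G,b_\ell),$$
which gives $\mathsf P(E)\le\mathsf P_k(E)$.

Under $\mathsf P_k$ and on $E$, none of the traps $(\ell,i,b_\ell(i))$ has been visited. Episode $k$ reaches one of them with probability at least $p/2$. Flipping all their bits preserves the law, the history and $\pi_k$. For one of the two settings of the bits, $\pi_k$ ends in $s_-$ with probability at least $p/4$, so $\Delta_k\ge2\epsilon>\epsilon_k$.

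Soundness gives $\mathsf P_k(E)\le1/5$. Apply (1) and Lemma 6. ∎

## B Analysis of Algorithm 1

Divide rewards and values by $H$, so that all value functions lie in $[0,1]$. The bonus becomes
$$\psi(v)=(2\hat\sigma(v)+1/H)\sqrt\phi+19S\phi,\qquad\hat\sigma=\sigma_{\hat P(s,a)}.$$
We drop the arguments $(s,a)$ when they are clear. Let $f(u)=(u+u^2)/3$. On $[0,1]$ this function is convex, increasing and $1$-Lipschitz, with $u/3\le f(u)\le u$. Lemmas 10 and 11 appear in Section B.4.

### B.1 The Good Event

**Lemma 7.** *With probability at least $1-\delta/2$, in all episodes, for all visited $(s,a)$ and all $h$,*
$$\sum_{s'}\Big(\sqrt{\hat P(s')}-\sqrt{P(s')}\Big)^2\le S\phi,\tag{2}$$
$$|\hat r+\hat PV^\star_{h+1}-Q^\star_h|\le(2\hat\sigma(V^\star_{h+1})+1/H)\sqrt\phi+5\phi.\tag{3}$$

*Proof.* Draw the samples of each pair in advance, and fix the pair and the count $n$.

By Chernoff's bound, the binary KL divergence of $\hat P(s')$ from $P(s')$ exceeds $\phi$ with probability at most $2e^{-L(n)}$. This divergence dominates the corresponding summand in (2).

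By Hoeffding's inequality, $|\hat r-r|>\sqrt\phi/H$ has probability at most $2e^{-L(n)}$.

Theorem 4 of Maurer and Pontil (2009) bounds each one-sided deviation of a mean of $n\ge2$ i.i.d. variables in $[0,1]$ by $\sqrt{2V_nL/n}+7L/(3(n-1))$, except with probability $2e^{-L}$. Here $V_n\le2\hat\sigma^2$ is the unbiased sample variance. Together with the reward bound this gives (3), which is trivial for $n=1$.

The total failure probability is at most $SA\sum_n4(S+H)e^{-L(n)}\le\delta/2$. ∎

### B.2 Validity of the Certificates

**Lemma 8.** *On the event of Lemma 7, all certificates are valid.*

*Proof.* Fix an episode. Put $g_h=V^\star_h-V^{\pi_k}_h$ and $Y_h=V^\star_h-f(g_h)\in[0,1]$. We show by backward induction that $\underline V_h\le Y_h$ and $V^\star_h\le\overline V_h$. Clipped values and unvisited pairs are immediate.

For the upper bound, (3) and Lemma 10(a) give
$$Q^\star_h\le\hat r+\hat P\overline V_{h+1}+(2\hat\sigma(\overline V_{h+1})+1/H)\sqrt\phi+6\phi,$$
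so $Q^\star_h\le\overline Q_h$. The action $\pi_k(s,h)$ is either optimal or greedy. In both cases $\overline V_h(s)\ge V^\star_h(s)$.

For the lower bound, let $a=\pi_k(s,h)$ and $\sigma=\hat\sigma(g_{h+1})$. We have $g_h(s)=V^\star_h(s)-Q^\star_h(s,a)+Pg_{h+1}$. Since $f$ is $1$-Lipschitz,
$$Y_h(s)\ge Q^\star_h(s,a)-f(Pg_{h+1}),\qquad\hat\sigma(V^\star_{h+1})\le\hat\sigma(Y_{h+1})+\sigma.$$
Apply (3) to $Q^\star_h$, and apply Lemma 10(b) with (2) to $f(Pg_{h+1})$. This gives
$$Y_h(s)\ge\hat r+\hat PY_{h+1}-(2\hat\sigma(Y_{h+1})+1/H)\sqrt\phi-6S\phi+\Big[\sigma^2/3-4\sigma\sqrt{S\phi}\Big].$$
The bracket is at least $-12S\phi$. By Lemma 10(a), replacing $Y_{h+1}$ with $\underline V_{h+1}$ costs at most $\phi$. Hence $Y_h(s)\ge\hat r+\hat P\underline V_{h+1}-\psi(\underline V_{h+1})$, which completes the induction.

At $s_1$ we obtain $\Delta_k\le3f(g_1)\le3(V^\star_1-\underline V_1)\le3(\overline V_1-\underline V_1)$. Also
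$$\overline V_1\ge\rho_k\ge3\underline V_1-2V^\star_1\ge\overline V_1-3(\overline V_1-\underline V_1).$$
Capping $\epsilon_k$ at the largest possible return preserves both statements. ∎

### B.3 Counting Large Certificates

Let $\kappa(s,a)=\min\{1,S\phi\}$. For unvisited pairs, put $\kappa=1$ and let $\hat P$ be any distribution. Along $\pi_k$, define
$$W_h=\kappa+(1-\kappa)PW_{h+1},\qquad\hat W_h=\kappa+(1-\kappa)\hat P\hat W_{h+1},$$
with both equal to zero at $H+1$. Write $w_k=W_1(s_1)$ and $\hat w=\hat W_1(s_1)$.

**Lemma 9.** *On the event of Lemma 7, the normalized certificate satisfies $\epsilon_k\le C(w_k+\sqrt{w_k/S})$.*

*Proof.* Let $D_h=\overline V_h-\underline V_h\le1$. By the definition of the bonuses,
$$D_h\le39\kappa+(1-\kappa)\Big[\hat PD_{h+1}+2\big(\hat\sigma(\overline V_{h+1})+\hat\sigma(\underline V_{h+1})+1/H\big)\sqrt{\kappa/S}\Big].$$

Run $\pi_k$ in the empirical MDP. Both $1-\overline V_h(s_h)$ and $\underline V_h(s_h)+(h-1)/H$ are submartingales with values in $[0,1]$. For any such process $Z$,
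$$\mathrm{Var}(Z_{h+1}\mid s_h)\le\mathbb E[Z_{h+1}^2\mid s_h]-Z_h^2.$$
So the expected sums of $\hat\sigma(\overline V_{h+1})^2$ and of $\hat\sigma(\underline V_{h+1})^2$ are each at most $1$. The sum of $1/H^2$ over the steps is also at most $1$.

Unroll the recursion and apply Cauchy–Schwarz, using $\hat w=\hat{\mathbb E}\sum_h\kappa_h\prod_{t<h}(1-\kappa_t)$. We get
$$D_1(s_1)\le39\hat w+6\sqrt{\hat w/S}.$$

It remains to compare $\hat w$ with $w_k$. If $\kappa<1$, Lemma 10(b) with $q=P$ gives $f(\hat P\hat W_{h+1})\le Pf(\hat W_{h+1})+4\kappa$. By convexity, in all cases,
$$f(\hat W_h)\le5\kappa+(1-\kappa)Pf(\hat W_{h+1}).$$
Induction gives $f(\hat W_h)\le5W_h$, so $\hat w\le15w_k$. ∎

**Proof of Theorem 4.** Let $X_k=\min\{1,\sum_h\kappa(s_{k,h},a_{k,h})\}$. Its conditional mean given the past and $x_k$ is at least $w_k$.

For each $\eta=2^{-i}$, $i\ge1$, apply Lemma 11 to $X_k\mathbf 1\{w_k>\eta\}$ with failure probability $\delta/(4i^2)$. These probabilities sum to less than $\delta/2$.

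Consider the first $m$ episodes with $w_k>\eta$. For a pair $(s,a)$, let $v$ be its number of visits in one of them. Let $n'\le n(s,a)$ be its number of visits in the earlier ones. Since $\phi$ is decreasing,
$$X_k\le S\,L(mH)\sum_{(s,a):\,v>0}\min\{1,v/n'\}.$$
We have $\min\{1,u\}\le\log_2(1+u)$. So each pair contributes at most $1+\log_2(mH)$ to these sums over the $m$ episodes. Therefore
$$m\eta\le2S^2A\,L(mH)\big(1+\log_2(mH)\big)+2\ln(4i^2/\delta),$$
which forces $m=\tilde O(S^2A/\eta)$.

In the original scale, Lemma 9 shows that $\epsilon_k>\epsilon$ implies $w_k>c\min\{\epsilon/H,\ S\epsilon^2/H^2\}$. Rounding this threshold down to a power of two gives the bound. Lemma 8 gives validity. ∎

### B.4 Technical Lemmas

**Lemma 10.** *Let $p,q$ be distributions, and let all functions take values in $[0,1]$.*

*(a) If $v\le v'$ and $\phi\ge0$, then $2\sqrt\phi\,|\sigma_q(v')-\sigma_q(v)|\le q(v'-v)+\phi$.*

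*(b) If $\sum(\sqrt p-\sqrt q)^2\le\kappa$, then $f(pg)\le qf(g)-\sigma_q(g)^2/3+2\sqrt\kappa\,\sigma_q(g)+\kappa$.*

*Proof.* (a) The left side is at most $2\sqrt\phi\,\sigma_q(v'-v)\le\sigma_q(v'-v)^2+\phi$. Also $\sigma_q(v'-v)^2\le q(v'-v)$.

(b) Write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and sum against $g-qg$. Cauchy–Schwarz gives $|pg-qg|\le2\sqrt\kappa\,\sigma_q(g)+\kappa$. Now use that $f$ is $1$-Lipschitz and that $qf(g)=f(qg)+\sigma_q(g)^2/3$. ∎

**Lemma 11.** *Let $X_k\in[0,1]$ be adapted, with conditional means $\mu_k$. With probability $1-\delta'$, for all $K$,*
$$\sum_{k\le K}\mu_k\le2\sum_{k\le K}X_k+2\ln(1/\delta').$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{k\le K}(\mu_k/2-X_k)$ is a supermartingale. Apply Ville's inequality. ∎

## C Algorithm 2 and Its Analysis

Scale payoffs to $[0,1]$. For a large constant $C$, put
$$\eta=\frac{\epsilon}{12H},\qquad\Lambda=C\ln\frac{SA}{\eta\delta},\qquad n_0=\lceil\Lambda/\eta^2\rceil,\qquad\lambda=\frac{\eta}{50\,S^{1/3}}.$$
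Let $n_1$ be the smallest power of two that is at least $S^{1/3}n_0$.

**Policy.** A state is *unknown* until it has been visited $An_0$ times. In unknown states the policy cycles through the actions. In a known state $z$, it plays the action with the best average $\hat v(z)$ over its first $n_0$ payoffs. Put $\hat v=0$ on unknown states, and let $v^\star(z)$ be the best mean payoff in $z$.

**Bookkeeping.** A new *phase* starts whenever $\lceil S^{2/3}\rceil$ further states have become known. Let $U$ be the current set of unknown states, and $U_0$ that set at the start of the phase. Then $|U_0\setminus U|\le S^{2/3}$. Each $j$ has:

- a distribution $q_j$ on $[S]$, initially uniform;
- an *old sample*: its first $n$ draws, where $n$ is the largest power of two available;
- a *recent sample*: its first $\lceil\Lambda/\eta\rceil$ draws after the later of the start of the phase and the last change of $q_j$.

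**Certificates.** Given the context $(j,\xi)$, call $z$ *light* if $q_j(\xi^{-1}(z))\le\lambda S^{-1/3}$. Put
$$B=\xi^{-1}(U),\qquad B'=\xi^{-1}(\{z\in U_0:z\text{ is light}\}).$$
Follow the first case that applies:

- (a) $j$ has fewer than $n_1$ draws, or its recent sample is incomplete.
- (b) $q_j(B)>\lambda$. Halve $q_j$ on $B$ and renormalize.
- (c) $B'$ has frequency above $\eta/4$ in the recent sample. Double $q_j$ on $B'$ and renormalize.
- (d) $B$ has frequency above $\eta/4$ in the old sample.
- (e) None of the above holds.

In cases (a)–(d), output $\mathcal I_k=[0,1]$ and $\epsilon_k=1$. In case (e), output $\epsilon_k=12\eta$ and the interval of that length centered at the old-sample average of $\hat v\circ\xi$.

### C.1 The Good Event

We use two consequences of Chernoff's bound for $n$ draws:

- A set of probability above $\eta/2$ has frequency at most $\eta/4$ with probability at most $e^{-n\eta/16}$.
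- A set of probability below $\eta/8$ has frequency above $\eta/4$ with probability at most $e^{-n\eta/24}$.

Let $K_0=\lceil502S^{4/3}An_0/\eta\rceil$. For $C$ large enough, each of the following statements fails with probability at most $\delta/5$. Throughout, $n$ ranges over powers of two that are at least $n_1$.

**(G1)** All averages of $n_0$ payoffs used by the policy are within $\eta$ of their means. This is Hoeffding's inequality.

**(G2)** For all $j,\xi,n$, the average of $v^\star\circ\xi$ over the first $n$ draws from $P_j$ is within $\eta$ of its mean. Moreover, every $\xi$-preimage of at most $S^{1/3}$ states that has frequency at most $\eta/4$ in these draws has probability at most $\eta/2$.

This follows from a union bound, since each $\xi$ has at most $(S+1)^{S^{1/3}}$ such preimages.

**(G3)** For each of the first $K_0$ recent samples started and each $\xi$: if $B'$ has frequency at most $\eta/4$, then $P_j(B')\le\eta/2$, and otherwise $P_j(B')\ge\eta/8$.

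The Chernoff bounds apply because $B'$ depends only on $\xi$, $q_j$ and $U_0$. The last two are fixed when the recent sample starts.

**(G4)** The sum of $P_j(B)$ over all episodes is at most $4SAn_0$.

This follows from Lemma 11, since unknown states receive at most $SAn_0$ visits.

**(G5)** Call $j$ *$n$-atypical* if, for some $\xi$ and some $U$ occurring in the run, $\xi^{-1}(U)$ has $P_j$-probability below $\eta/8$ but frequency above $\eta/4$ in the first $n$ draws. For every $n$, the number of $n$-atypical indices is less than
$$t_n=\frac{48\,(S\ln S+\ln(5n/\delta))}{\eta n}.$$

We prove (G5) by a counting argument like that of Zhang et al. (2024). The sets $U$ are suffixes of a single ordering of $[S]$, and there are at most $S^S$ orderings. For $t=\lceil t_n\rceil$, there are at most $(2S^3)^t$ ways to choose $t$ distinct indices, each with a map and a suffix. Draws for distinct indices are independent. So the failure probability for a given $n$ is at most
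$$S^S(2S^3)^te^{-tn\eta/24}\le S^Se^{-tn\eta/48}\le\delta/(5n).$$
Summing over $n$ gives at most $\delta/5$.

### C.2 Proof of Theorem 5

Assume (G1)–(G5).

**Updates.** The potential $\sum_j\mathrm{KL}(P_j\|q_j)$ is nonnegative and starts at most $S\ln S$. In case (b), it changes by
$$P_j(B)\ln2+\ln(1-q_j(B)/2)\le P_j(B)-\lambda/2.$$
In case (c), we have $q_j(B')\le q_j(B)+S^{2/3}\lambda S^{-1/3}\le\eta/25$. As long as (G3) applies, the potential changes by
$$-P_j(B')\ln2+\ln(1+q_j(B'))\le-\frac{\eta\ln2}{8}+\frac\eta{25}\le-\lambda/2.$$
By (G4), there are at most $2(S\ln S+4SAn_0)/\lambda\le500S^{4/3}An_0/\eta$ updates.

Each update starts one recent sample. Each of the at most $S^{1/3}+1$ phases starts $S$ of them. So a $(K_0+1)$-th recent sample never starts, and (G3) applies throughout.

**Validity.** In case (e), (G3) gives $P_j(B')\le\eta/2$. The set $B\setminus B'$ is the preimage of the unknown states that are not light. Since $q_j(B)\le\lambda$, there are at most $S^{1/3}$ of these. By (G2), $P_j(B\setminus B')\le\eta/2$, so $P_j(B)\le\eta$.

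By (G1), every episode satisfies $\Delta_k\le2\eta+P_j(B)$. In case (e) this is at most $3\eta$. The center of $\mathcal I_k$ is within $\eta+\eta+\eta/4$ of the optimal return, by (G1), (G2) and the failure of test (d). It is therefore within $6\eta$ of $\rho_k$.

**Large certificates.** Cases (b) and (c) occur at most $K_0$ times. Case (a) occurs at most
$$Sn_1+K_0\lceil\Lambda/\eta\rceil=\tilde O(S^{4/3}A/\eta^4)$$
times.

In case (d), either $P_j(B)\ge\eta/8$ or $j$ is $n$-atypical. By (G4), the first alternative occurs at most $32SAn_0/\eta$ times. For the second, each $j$ spends at most $n$ episodes with an old sample of size $n$. By (G5), it therefore occurs at most $\sum_{n:\,t_n>1}nt_n=\tilde O(S/\eta)$ times.

**Mistakes.** If $\Delta_k>12\eta$, then $P_j(B)>\eta$. By (G4), this happens at most $4SAn_0/\eta=\tilde O(SA/\eta^3)$ times. ∎

## D Proof of Proposition 3

We adapt the algorithm of Jin et al. (2018) and use clipping as in Simchowitz and Jamieson (2019). Let $\alpha_t=(H+1)/(H+t)$ and $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. Jin et al. (2018, Section 4) show, for $t,i\ge1$, that
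$$\sum_{i\le t}\alpha_t^i=1,\qquad\sum_{i\le t}(\alpha_t^i)^2\le\frac{2H}t,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1H.$$

**The algorithm.** Suppose $(s,a)$ was taken at step $h$ in episodes $k_1<\dots<k_t<k$. Put $Q_{k,H+1}=0$ and $b_t=\sqrt{H^3L(t)/t}$. Set $Q_{k,h}(s,a)=H$ if $t=0$, and otherwise
$$Q_{k,h}(s,a)=\min\Big\{H,\ b_t+\sum_{i\le t}\alpha_t^i\big(r_{k_i,h}+Q_{k_i,h+1}(s_{k_i,h+1},a_{k_i,h+1})\big)\Big\}.$$
The policy takes prescribed actions and is greedy elsewhere.

**Optimism.** By Hoeffding's inequality, with probability $1-\delta/2$, for all $s,a,h,t$,
$$\Big|\sum_{i\le t}\alpha_t^i\big(r_{k_i,h}+V^\star_{h+1}(s_{k_i,h+1})\big)-Q^\star_h(s,a)\Big|\le b_t.$$
Every action taken is greedy or optimal. Induction on $k$ therefore gives $Q_{k,h}\ge Q^\star_h$ and $Q_{k,h}(s_{k,h},a_{k,h})\ge V^\star_h(s_{k,h})$.

Let $e_{k,h}=(Q_{k,h}-Q^\star_h)(s_{k,h},a_{k,h})$, $\beta_0=H$ and $\beta_t=2b_t$. Then
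$$V^\star_h(s_{k,h})-Q^\star_h(s_{k,h},a_{k,h})\ \le\ e_{k,h}\ \le\ \beta_t+\sum_{i\le t}\alpha_t^ie_{k_i,h+1}.\tag{4}$$

**Counting mistakes.** Let $\eta=\epsilon/(2H^2)$ and $E_h=\sum_k(e_{k,h}-(H-h+1)\eta)_+$. By (4) and convexity,
$$E_h\le SA\sum_{t\ge0}(\beta_t-\eta)_++(1+1/H)E_{h+1}.$$
The sum over $t$ is $\tilde O(H^3/\eta)$. Hence $\sum_hE_h=\tilde O(SAH^7/\epsilon)$.

Let $G_k$ be the sum over $h$ of the left side of (4). Its conditional mean is $\Delta_k$. The variables $X_k=(G_k-\epsilon/2)_+\in[0,H^2]$ satisfy $\sum_kX_k\le\sum_hE_h$. Whenever $\Delta_k>\epsilon$, the conditional mean of $X_k$ is at least $\epsilon/2$.

Apply Lemma 11 to $X_k/H^2$ for each $\epsilon=2^{-i}H$, $i\ge1$, with failure probability $\delta/(4i^2)$. This gives $\#\{k:\Delta_k>\epsilon\}=\tilde O(SAH^7/\epsilon^2)$ for all $\epsilon$ simultaneously. ∎
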